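\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem*{thA}{Theorem \ref{th.radius}}
\newtheorem*{thB}{Theorem \ref{th.entire}}
\newtheorem*{thC}{Theorem \ref{th.landau}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\tree{\mathbb{T}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cR{\mathcal{R}}
\newcommand\NO[1]{\Vert #1\Vert}

\title{The best radius of convergence of Butcher series\\
for saturating polynomial control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
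For the system $x'=Ax+Bv+\lambda F(x)$ with $(A,B)$ controllable, Harrivel
built a null control as a series indexed by planar trees, convergent for small
$\lambda$. The terms can be chosen in many ways, and we ask how large the
radius of convergence in $\lambda$ can be made. Suppose that $F$ is a
polynomial whose leading part satisfies the saturation condition of Jurdjevic
and Kupka, which is generic. We show that, for each initial state and all but
countably many control times, the supremum of the radii equals the supremum of
the numbers $R$ such that real null controls can be chosen continuously for
$\lambda\in[-R,R]$. If moreover the degree of $F$ is odd, then in any time a
single series converges for all $\lambda$ and all initial states. Without
saturation both statements fail: we give a cubic system in $\R^3$ for which
the best radius is determined by Landau's theorem, and we compute it exactly.
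\end{abstract}

\section*{Introduction}

Series indexed by trees go back to the work of J.~C.~Butcher on Runge--Kutta
methods \cite{Butcher}. D.~Harrivel \cite{Harrivel} used them to control a
nonlinear equation by solving one linear control problem for each planar tree.
The resulting series converges when the nonlinearity is weak. The series
inversion of W.~T.~Cerven and F.~Bullo \cite{CB} is local in the same way; for
the convergence of expansions of the state, see \cite{BLM}. Each of the linear
problems has infinitely many solutions, however. In this paper we determine,
for a generic polynomial nonlinearity, what can be gained by choosing them
well.

Let $A:\R^n\to\R^n$ and $B:\R^m\to\R^n$ be linear, and let
$F(x)=\sum_{p=2}^kF_p(x,\dots,x)$, where $F_p:(\R^n)^p\to\R^n$ is $p$--linear.
We abbreviate $F_k(x,\dots,x)$ to $F_k(x)$. Consider
\begin{equation}\label{P}\tag{$\mathcal P_\lambda$}
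x'(t)=Ax(t)+Bv(t)+\lambda F(x(t)),\qquad x(0)=x^0 .
\end{equation}
A \emph{null control in time $T$} is an $L^2$ function $v$ for which the
solution exists on $[0,T]$ and $x(T)=0$. This also makes sense for complex
$\lambda$, $x^0$ and $v$. Throughout the paper we assume the Kalman condition
\begin{equation}\label{K}\tag{K}
\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n .
\end{equation}

Let $\tree$ be the set of planar rooted trees whose internal vertices have
between $2$ and $k$ children. We write $|b|$ for the number of internal
vertices of $b$, $\circ$ for the tree with one vertex, and
$B_+(b_1,\dots,b_p)$ for the tree whose root carries $b_1,\dots,b_p$. A family
$(v(b))_{b\in\tree}$ in $L^2((0,T),\R^m)$ determines functions $x(b)$ by
\begin{equation}\label{trees}
\begin{aligned}
x(\circ)'&=Ax(\circ)+Bv(\circ),& x(\circ)(0)&=x^0,\\
x(b)'&=Ax(b)+Bv(b)+F_p(x(b_1),\dots,x(b_p)),& x(b)(0)&=0,
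\end{aligned}
\end{equation}
where $b=B_+(b_1,\dots,b_p)$. These are the functions $(\Phi*u)(b)$ of
\cite{Harrivel}. We call the family a \emph{tree control} if $x(b)(T)=0$ for
every $b$. Its \emph{radius} is the smaller of the radii of convergence, in
$L^2$ and in $\mathcal C^0$ respectively, of the power series
\begin{equation}\label{series}
v=\sum_{j\ge0}\lambda^j\sum_{|b|=j}v(b),\qquad
x=\sum_{j\ge0}\lambda^j\sum_{|b|=j}x(b).
\end{equation}
Within this radius, $v$ is a null control for \eqref{P} with solution $x$. In
\cite{Harrivel} each $v(b)$ is taken of least $L^2$ norm, and the radius is
shown to be positive.

Fix $x^0\in\R^n$ and let $\cR(T)$ be the supremum of the radii of all tree
controls in time $T$. Our question is: what is $\cR(T)$? There is an obvious
bound. Let $\rho(T)$ be the supremum of the $R$ for which there is a
continuous map $u:[-R,R]\to L^2((0,T),\R^m)$ such that each $u(\lambda)$ is a
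null control for \eqref{P}. Then $\cR(T)\le\rho(T)$. One might expect this
bound to be poor, because it only involves real $\lambda$, whereas
\eqref{series} must prevent blow-up and reach $0$ for every $\lambda$ in a
complex disc.

We show that the bound is essentially exact under the saturation condition
\begin{equation}\label{S}\tag{S}
V_n=\R^n,\quad\text{where }V_0=\operatorname{ran}B,\quad
V_{i+1}=V_i+\operatorname{span}\{F_k(\xi):\xi\in V_i\}.
\end{equation}
This condition holds for all $F_k$ in a nonempty Zariski open set, for every
$k\ge2$ and even when $m=1$. Indeed, take $0\ne\xi_1\in V_0$ and put
$\xi_{i+1}=F_k(\xi_i)$. Then $\det(\xi_1,\dots,\xi_n)$ is a polynomial in
$F_k$, and it is nonzero for $F_k(x)=(0,x_1^k,\dots,x_{n-1}^k)$ in a basis
starting with $\xi_1$.

\begin{thA}
Assume \eqref{K} and \eqref{S}. Then $\rho(T_0)\le\cR(T)\le\rho(T)$ whenever
$0<T_0<T$. In particular $\cR(T)=\rho(T)$ for all but countably many $T$.
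\end{thA}

The full statement says that a continuous real family of null controls in time
$T_0$ can be approximated in $L^2$ by families in time $T$ which have no
singularity off the real axis.

\begin{thB}
Assume \eqref{K} and \eqref{S}, with $k$ odd. For every $T>0$, problem
\eqref{P} has a null control in time $T$ which is an entire function of
$(\lambda,x^0)\in\C\times\C^n$, real for real data. For each $x^0\in\R^n$ it
is the sum of a tree control of infinite radius.
\end{thB}

Condition \eqref{S} cannot be removed from either theorem.

\begin{thC}
For the system $w'=v$, $y'=w+\lambda wy^2$, $z'=y+\lambda w^3$, with
$x^0=(0,0,-c)$ and $c>0$, we have $\rho(T)=\infty$ and
$\cR(T)=\Gamma(1/4)^8\,T^2/(16\pi^4c^2)$ for every $T>0$.
\end{thC}

\begin{remark}
The class of maps $F$ in \cite{Harrivel} is larger than ours, and the
convergence proved there is absolute over individual trees. Ours is
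convergence of the power series \eqref{series}, in which trees of equal order
are added first. For even $k$ we do not decide whether the supremum $\cR(T)$
is attained, or whether exceptional times really occur.
\end{remark}

Global controllability of systems of odd degree under \eqref{S} goes back to
V.~Jurdjevic and I.~Kupka \cite{JK}. Saturation was carried to partial
differential equations by A.~Agrachev and A.~Sarychev \cite{AS}. The uniform
saturation of N.~Glatt-Holtz, D.~Herzog and J.~Mattingly \cite{GHM} gives
approximate controls which depend continuously on data in a compact set.
Theorem \ref{th.entire} gives exact controls which are entire in the data. For
even degree, \eqref{S} does not imply global controllability, because $k$th
powers have a sign. Sign obstructions of this kind are known to disappear for
complex controls \cite{BBM,BP}, but our controls must be real for real
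$\lambda$. Theorem \ref{th.radius} is an Oka principle in the sense of
\cite{F}. In the Oka principle for Legendrian curves \cite{FL}, time is
complex and the dependence on the parameter is continuous; here time is real
and the dependence on the parameter is holomorphic. We know of no earlier
study of $\cR(T)$.

The two scalings in Lemma \ref{lem.jump} are those of \cite[\S2.1]{GHM}, and
the final passage to the limit is the usual exhaustion argument of Oka theory.
What we add is that a series containing only terms of high degree in the
parameter is, up to an exponentially small error, $\lambda$ times a sum of
$k$th powers of such series. For Fourier series this is true even when $k$ is
even. The high-degree part of the state can therefore be erased again and
again, by controls which are exponentially small on a smaller domain.

Section 1 sets up two algebras of series and proves that a convergent null
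control can be approximated by everywhere convergent ones. Section 2 returns
to trees and proves the three theorems.

\numberwithin{equation}{section}

\section{Algebras of series}

We treat a family of control problems as one problem with values in a Banach
algebra.

\begin{notation}\label{not.alg}
Let $\cA$ be a real commutative Banach algebra and let $\lambda\in\cA$. Let
$\cE\subset\cA$ be a closed subspace such that $\lambda g_1\cdots g_p\in\cE$
whenever $g_1,\dots,g_p\in\cE$ and $2\le p\le k$; unless otherwise stated,
$\cE=\cA$. The norm of a vector is the sum of the norms of its components. Put
$f(x)=Ax+\lambda F(x)$ and consider
\begin{equation}\label{ode}
x'=f(x)+Bv,\qquad x(t)\in\cE^n,\quad v(t)\in\cE^m .
\end{equation}
The map $f$ is Lipschitz on bounded sets and $\NO{f(x)}\le C(1+\NO x)^k$. Thus
a solution can be continued as long as it stays bounded.
\end{notation}

The first property is the classical local result, in essence that of
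\cite{Harrivel}. We need its constants to be independent of the algebra.

\begin{property}\label{prop.local}
Let $\tau,\Lambda>0$. There are $\theta,C>0$, depending only on
$A,B,F,\tau,\Lambda$, with the following property. If $\NO\lambda\le\Lambda$,
every $y\in\cE^n$ with $\NO y\le\theta$ is steered to $0$ in time $\tau$ by a
continuous control with $\sup_t\NO{v(t)}\le C\NO y$.
\end{property}

\begin{proof}
By \eqref{K}, the matrix $G=\int_0^\tau e^{-sA}BB^*e^{-sA^*}ds$ is invertible.
For $x\in\mathcal C^0([0,\tau],\cE^n)$ set
\begin{align*}
v_x(t)&=-B^*e^{-tA^*}G^{-1}\Bigl(y+\int_0^\tau e^{-sA}\lambda F(x(s))\,ds\Bigr),\\
\Psi(x)(t)&=e^{tA}\Bigl(y+\int_0^te^{-sA}\bigl(Bv_x(s)+\lambda F(x(s))\bigr)ds\Bigr).
\end{align*}
Then $\Psi(x)(\tau)=0$. Since $F$ has no constant or linear term, on the ball
of radius $r\le1$ the map $\Psi$ is bounded by $C_0(\NO y+r^2)$ and is
$C_0r$--Lipschitz. For small $y$ it is therefore a contraction of the ball of
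radius $2C_0\NO y$. Its fixed point $x$ gives the control $v_x$.
\end{proof}

\begin{definition}\label{def.cases}
For $h>0$, called the \emph{width}, we define $\cE_h\subset\cA_h$, an element
$\lambda$ and an initial state $x^0\in\cE_h^n$ in two cases.
\begin{enumerate}
\item \emph{The Fourier case} (any $k$). Fix $R>0$ and $x^0\in\R^n$, and write
$\mu=e^{iz}$. The algebra $\cA_h=\cE_h$ consists of the series
$g=\sum_{j\in\mathbb Z}g_j\mu^j$ with $g_{-j}=\overline{g_j}$ and
\[\NO g_h=\sum_j|g_j|e^{h|j|}<\infty .\]
The degree of $\mu^j$ is $|j|$, and
$\lambda=R\cos z=\frac R2(\mu+\mu^{-1})$.
\item \emph{The Taylor case} ($k$ odd). Fix $\delta>0$. The algebra $\cA_h$
consists of the real series $g=\sum g_{j\alpha}\lambda^jX^\alpha$ in the
variables $\lambda,X_1,\dots,X_n$ with
\[\NO g_h=\sum_{j,\alpha}|g_{j\alpha}|(\delta e^h)^{j+|\alpha|}<\infty .\]
The degree of $\lambda^jX^\alpha$ is $j+|\alpha|$. The space $\cE_h$ is the
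closed span of the monomials with $|\alpha|\le1+(k-1)j$, and
$x^0=(X_1,\dots,X_n)$.
\end{enumerate}
\end{definition}

The condition of Notation \ref{not.alg} holds in the Taylor case because
$p+(k-1)(j-1)\le1+(k-1)j$ for $p\le k$.

\begin{notation}
For real $N>0$, let $\Pi_N$ be the projection which keeps the terms of degree
$<N$, and let $H_N$ be its kernel in $\cE_h$. It has norm $1$, and for
$h'\le h$
\begin{equation}\label{trunc}
\NO{\Pi_Ng}_h\le e^{(h-h')N}\NO g_{h'},\qquad
\NO{g-\Pi_Ng}_{h'}\le e^{-(h-h')N}\NO g_h .
\end{equation}
In this section, constants denoted by $C$ or implied by $O(\cdot)$ may depend
on $A,B,F,R,\delta$ and the width, but not on the large parameters $N$ and
$M$.
\end{notation}

\begin{property}\label{prop.powers}
Put $s=(n+1)(k+1)$ and $\gamma=4(n+1)k^3$. In either case, fix $h$ and let $N$
be large enough. Then every $g\in H_N$ can be written
\[g=\lambda(a_1^k+\dots+a_s^k)+r\]
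with $a_i\in H_{N/\gamma}$, $\NO{a_i}_h^k\le C\NO g_h$ and
$\NO r_h\le Ce^{-hN/\gamma}\NO g_h$.
\end{property}

\begin{example}
For $k=2$, think of $\cos2Nz=2\cos^2Nz-1$ and $-\cos2Nz=2\sin^2Nz-1$. The
error $1$ is exponentially small compared with $\NO{\cos2Nz}_h=e^{2hN}$. So
$\cos 2Nz$ and its opposite are both nearly squares.
\end{example}

\begin{proof}[Proof of Property \ref{prop.powers}]
Let $d=\lfloor2N/\gamma\rfloor$, so that $d\ge N/\gamma\ge1$ for large $N$.
Inverting a Vandermonde matrix gives real constants $c_l$ with
$P^{k-1}Q=\sum_{l=0}^kc_l(P+lQ)^k$ identically. For nonzero $P,Q$ we may first
replace $(P,Q)$ by $(\sigma P,\sigma^{1-k}Q)$, with $\sigma>0$ chosen to make
the two norms equal. Taking $k$th roots of the $c_l$, we get
\begin{equation}\label{polar}
P^{k-1}Q=\sum_{l=0}^k\beta_l^k,\qquad \NO{\beta_l}^k\le C\NO P^{k-1}\NO Q .
\end{equation}
Here each $\beta_l$ is a linear combination of $P$ and $Q$. The coefficients
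are complex in general, and can be taken real if $k$ is odd.

\textbf{The Taylor case.} Put $P_0=\lambda^d$ and
$P_i=\lambda^dX_i^{1+(k-1)d}$ for $1\le i\le n$; these belong to $H_d$. Let
$\lambda^jX^\alpha\in H_N$. Then $N\le1+kj\le2kj$, so $j\ge(n+1)k^2d$ and
\[j':=j-1-(k-1)d\ge nk^2d .\]
Put $q=(k-1)(1+(k-1)d)\le k^2d$. If $\alpha_i\ge q$ for some $i$, divide the
monomial by $\lambda P_i^{k-1}$. The quotient $\lambda^{j'}X^{\alpha'}$
satisfies $|\alpha'|=|\alpha|-q\le1+(k-1)j'$, so it lies in $H_d$. Otherwise
$|\alpha|<nk^2d\le j'$, and the quotient by $\lambda P_0^{k-1}$ lies in $H_d$.
Sorting the monomials of $g$ in this way gives
\[g=\lambda\sum_{i=0}^nP_i^{k-1}Q_i,\qquad Q_i\in H_d,\qquad
\NO\lambda\,\NO{P_i}^{k-1}\NO{Q_i}\le\NO g,\]
since multiplication by a monomial multiplies norms exactly. Now \eqref{polar}
gives the result with $r=0$.

\textbf{The Fourier case.} We compute with complex series, using the same norm
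and the conjugation $(\sum g_j\mu^j)^*=\sum\overline{g_j}\mu^{-j}$. Write
$g=g_++g_+^*$, where $g_+$ has exponents $\ge N$, and set
\[\tilde g=\frac2R\sum_{l=0}^{d-1}(-1)^l\mu^{-2l-1}g_+,
\qquad\text{so that}\qquad\lambda\tilde g=g_+-(-1)^d\mu^{-2d}g_+ .\]
For $0\le j\le N$ we have $\NO{\mu^{-j}g_+}=e^{-hj}\NO{g_+}$. Hence
$\NO{\tilde g}\le C\NO g$ and $\NO{\lambda\tilde g-g_+}\le e^{-2hd}\NO g$.

The exponents of $\tilde g$ are at least $N-2d\ge kd$. Applying \eqref{polar}
with $P=\mu^d$ and $Q=\mu^{-(k-1)d}\tilde g$, we get $\tilde g=\sum\beta_l^k$,
where $\beta_l$ has exponents $\ge d$ and $\NO{\beta_l}^k\le C\NO g$. Put
$a_l=\beta_l+\beta_l^*\in H_d$. Since $|i-j|\le i+j-2d$ for $i,j\ge d$, we
have $\NO{\beta_l\beta_l^*}\le e^{-2hd}\NO{\beta_l}^2$. The binomial formula
then gives
\[\NO{a_l^k-\beta_l^k-(\beta_l^*)^k}\le Ce^{-2hd}\NO g .\]
As $\lambda^*=\lambda$, it follows that
$\NO{g-\lambda\sum a_l^k}\le Ce^{-2hd}\NO g$. We add zero terms to have $s$ of
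them.
\end{proof}

\subsection{Application: enlarging the domain of convergence}

\begin{definition}
A \emph{null control of width $h$ and duration $T_1$} is a bounded, piecewise
continuous $v:[0,T_1]\to\cE_h^m$ such that the solution of \eqref{ode}
starting at $x^0$ exists in $\cE_h^n$ on $[0,T_1]$ and vanishes at $T_1$. We
extend the control and the solution by $0$ after $T_1$.
\end{definition}

\begin{theorem}\label{th.runge}
Assume \eqref{K} and \eqref{S}, and consider either case of Definition
\ref{def.cases}. Let $v$ be a null control of width $h$ and duration $T_1<T$,
and let $\eta>0$. Then \eqref{ode} has a solution $(\bar x,\bar v)$ which
belongs to $\mathcal C^0([0,T],\cE_{h'}^n)\times L^2((0,T),\cE_{h'}^m)$ for
every $h'>0$ and satisfies
\[\bar x(0)=x^0,\qquad\bar x(T)=0,\qquad
\NO{\bar v-v}_{L^2((0,T),\cE_{h/2}^m)}\le\eta .\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th.runge}]
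We first show that the state can be made to jump by any vector of high degree.
The cost is polynomial and the control again has high degree.

\begin{lemma}\label{lem.jump}
There is $D\ge1$, depending only on $n$ and $k$, such that the following holds
for each fixed width $h$ and all large enough $M$. There is $\tau\in(0,1/M]$
such that, whenever
\[M^D\le e^{hN/D},\qquad y\in\cE_h^n,\quad g\in H_N^n,\qquad
\NO y_h,\ \NO g_h\le M,\]
some piecewise constant $v:[0,\tau]\to H_{N/D}^m$ with $\NO{v(t)}_h\le M^D$
steers $y$ to within $1/M$ of $y+g$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem.jump}]
We prove the statement for $g\in H_N\otimes V_i$ by induction on $i$, with the
constants $D_0=k+4$ and $D_{i+1}=(k+4)\gamma D_i$. By \eqref{S} we can then
take $D=D_n$.

For $i=0$, write $g=Bw$ with $w\in H_N^m$ and $\NO w\le CM$. Take
$\tau=M^{-k-2}$ and $v=w/\tau$, so that $\NO v\le M^{k+4}$. As long as
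$x(t)-y-(t/\tau)g$ has norm at most $1$, its derivative $f(x(t))$ is $O(M^k)$.
It therefore remains $O(M^{-2})$ on $[0,\tau]$, as required.

Assume the statement for $i$. Fix vectors $\xi_l\in V_i$ such that the
$F_k(\xi_l)$ form a basis of $V_{i+1}/V_i$. Any $g\in H_N\otimes V_{i+1}$ with
$\NO g\le M$ has the form $g_0+\sum_{l\ge1}g_lF_k(\xi_l)$, where
$g_0\in H_N\otimes V_i$ and $g_l\in H_N$ have norm $O(M)$. The hypothesis
$M^{D_{i+1}}\le e^{hN/D_{i+1}}$ forces $N$ to be large and
$e^{-hN/\gamma}\le M^{-3}$. Applying Property \ref{prop.powers} to each $g_l$,
and using $a^kF_k(\xi)=F_k(a\xi)$, we obtain
\begin{equation}\label{decomp}
g=g_0+\sum_{j=1}^\nu\lambda F_k(w_j)+O(M^{-2}),\qquad
w_j\in H_{N/\gamma}\otimes V_i,\quad\NO{w_j}^k\le CM,
\end{equation}
where $\nu=s\dim(V_{i+1}/V_i)$. The induction hypothesis applies with
$M'=M^{k+4}$ and $N'=N/\gamma$, because
$(M')^{D_i}\le M^{D_{i+1}}\le e^{hN'/D_i}$.

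Put $\sigma=M^{k+2}$ and let $w$ be one of the $w_j$. From a state $y_1$ of
norm $O(M)$, we jump by $\sigma w$, apply no control for a time $\sigma^{-k}$,
and then jump by $-\sigma w$. In the middle phase write $x=\sigma w+\zeta$. As
long as $\zeta(t)$ is within $1$ of $y_1+t\sigma^k\lambda F_k(w)$, it is
$O(M)$, and expanding $f$ gives
\[\zeta'=\sigma^k\lambda F_k(w)+O(\sigma^{k-1}M^k).\]
So the deviation stays $O(1/M'+M^k/\sigma)=O(M^{-2})$. Both jumps involve
vectors of norm $O(M^{k+3})$, hence at most $M'$, and are thus allowed. The
final state is $y_1+\lambda F_k(w)+O(M^{-2})$, again of norm $O(M)$.

We jump by $g_0$ and then perform this operation for $w_1,\dots,w_\nu$. By
\eqref{decomp} we arrive at $y+g+O(M^{-2})$. The total duration is $O(M^{-2})$
and does not depend on $y$, $g$ or $N$. The control takes values in
$H_{N'/D_i}^m\subset H_{N/D_{i+1}}^m$ and has norm at most $M^{D_{i+1}}$.
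\end{proof}

Next we multiply the width by a factor which depends neither on the width nor
on the control.

\begin{lemma}\label{lem.step}
Put $\kappa=1/(8(4k+2)D^2)$. Let $v$ be a null control of width $h$ and
duration $T_1$, with solution $x$, and let $T_2>T_1$. Then there are null
controls of width $(1+\kappa)h$ and duration $T_2$ which converge to $v$ in
$L^2((0,T_2),\cE_{h/2}^m)$. Their solutions converge to $x$ in
$\mathcal C^0([0,T_2],\cE_{h/2}^n)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem.step}]
Here constants may also depend on $v,x,T_1,T_2$. Write $\NO\cdot_-$ and
$\NO\cdot_+$ for the norms of widths $(1-2\kappa)h$ and $(1+\kappa)h$. For
large $N$ put
\[L=e^{\kappa hN},\quad M=L^{4k+2},\quad J=\lceil L^{4k}\rceil,\quad
\Delta=T_1/J,\quad t_i=i\Delta,\quad\Pi=\Pi_N .\]
By \eqref{trunc},
\begin{equation}\label{three}
\NO{\Pi g}_+\le L^3\NO g_-,\quad\NO{\Pi_{N/2}g}_+\le L^{3/2}\NO g_-,\quad
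\NO{g-\Pi g}_-\le L^{-2}\NO g_h .
\end{equation}
Since $M^D=e^{hN/(8D)}$, Lemma \ref{lem.jump} applies at width $(1+\kappa)h$
to jumps in $H_{N/2}^n$. Their duration satisfies
$\tau\le1/M\le C\Delta L^{-2}$. By \eqref{trunc}, the controls producing them
have norm at width $h/2$ at most
\begin{equation}\label{cheap}
M^De^{-hN/(4D)}=e^{-hN/(8D)} .
\end{equation}

\textbf{Construction.} We define a trajectory $y$ with $y(0)=x^0$. On
$[t_i,t_{i+1}-\tau]$ we apply the control $\Pi v$, and we call
$z_i=y(t_{i+1}-\tau)$ the state reached. If $i<J-1$, we use the remaining time
$\tau$ to jump by $\Pi z_i-z_i$, so that
\begin{equation}\label{reset}
\NO{y(t_{i+1})-\Pi z_i}_+\le1/M .
\end{equation}
If $i=J-1$, we jump by $\Pi_{N/2}z_i-z_i$ instead.

\textbf{Estimates.} Put $d_i=\NO{y(t_i)-\Pi x(t_i)}_-$ and
$C_1=3+\sup_t\NO{x(t)}_h$. We show by induction on $i\le J-1$ that $y$ is
defined up to $t_i$ and that
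\begin{equation}\label{ind}
d_i\le1,\qquad\NO{y(t_i)}_+\le C_1L^3 .
\end{equation}
This holds for $i=0$, with $d_0=0$. Suppose that it holds up to $i$. On
$[t_i,t_{i+1}-\tau]$ we have $\NO{y'}_+\le CL^{3k}$ as long as
$\NO{y-y(t_i)}_+\le1$. Since $\Delta\le T_1L^{-4k}$ and $k\ge2$, the solution
exists on this interval and $\NO{y(t)-y(t_i)}_+\le CL^{-2}$. In particular
$\NO{z_i}_+\le M$, so the next jump is allowed. The function $x$ is Lipschitz
at width $h$, so \eqref{three} gives, on the same interval,
\begin{equation}\label{close}
\NO{y(t)-x(t)}_-\le d_i+CL^{-2}\le2 .
\end{equation}

Suppose that $i<J-1$. By \eqref{close} we have $\NO{z_i}_-\le C_1-1$. Then
\eqref{three} and \eqref{reset} give the second half of \eqref{ind} for $i+1$.
For the first half, apply $\Pi$ to the equations for $y$ and $x$. The control
terms cancel, leaving
\[\Pi z_i-\Pi x(t_{i+1}-\tau)=\Pi\bigl(y(t_i)-\Pi x(t_i)\bigr)
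+\int_{t_i}^{t_{i+1}-\tau}\Pi\bigl(f(y)-f(x)\bigr)\,dt .\]
By \eqref{close}, $x$ and $y$ lie in a fixed ball for $\NO\cdot_-$, on which
$f$ is Lipschitz. Using \eqref{reset} and $\tau\le1/M$, we get
\[d_{i+1}\le d_i+C\Delta(d_i+L^{-2})+C/M\le d_i+C'\Delta(d_i+L^{-2}),\]
with $C'$ independent of $i$ and $N$. Therefore
$d_{i+1}+L^{-2}\le(1+C'\Delta)^{i+1}L^{-2}\le e^{C'T_1}L^{-2}$. This closes
the induction for large $N$, and shows that $d_i=O(L^{-2})$ uniformly in $i$.

\textbf{Reaching the origin.} Since $x(T_1)=0$, inequality \eqref{close} gives
$\NO{z_{J-1}}_-\le CL^{-2}$. By \eqref{three}, the state after the last jump
satisfies
\[\NO{y(T_1)}_+\le CL^{3/2}L^{-2}+1/M\le CL^{-1/2}.\]
Property \ref{prop.local} steers it to $0$ on $[T_1,T_2]$, at width
$(1+\kappa)h$, with a control of size $O(L^{-1/2})$.

\textbf{Convergence.} Let $N\to\infty$ and measure norms at width $h/2$.
Outside the jump intervals, the new control tends to $v$ uniformly, by
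\eqref{three} and the last estimate. On the jump intervals both controls are
bounded, by \eqref{cheap}, and these intervals have total length
$J\tau=O(L^{-2})$. This proves convergence in $L^2$. Convergence of the
solutions follows from Gronwall's inequality.
\end{proof}

To finish the proof of the theorem, choose $T_1<T_2<\dots<T$ and put
$h_l=(1+\kappa)^{l-1}h$. Starting from $v^{(1)}=v$, Lemma \ref{lem.step} gives
null controls $v^{(l)}$ of width $h_l$ and duration $T_l$, with solutions
$x^{(l)}$, such that
\[\NO{v^{(l+1)}-v^{(l)}}_{L^2((0,T),\cE^m_{h_l/2})}
+\sup_t\NO{x^{(l+1)}(t)-x^{(l)}(t)}_{h_l/2}\le2^{-l}\eta .\]
Since $h_l\to\infty$, both sequences converge at every width. The integral
form of \eqref{ode} and the two boundary conditions pass to the limit.
\end{proof}

\section{Application to tree controls}

A \emph{holomorphic family of null controls} on an open set of parameters is a
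holomorphic map into $L^2((0,T),\C^m)$ whose values are null controls, and
whose solutions depend holomorphically on the parameters in
$\mathcal C^0([0,T],\C^n)$. We call it \emph{real} if it is real at real
parameters. Every real family on a disc comes from a tree control. In fact it
is enough to depart from the least norm rule of \cite{Harrivel} for one tree
of each order.

\begin{property}\label{prop.trees}
Fix $x^0\in\R^n$, and let $\sum\lambda^jv_j$ be a real holomorphic family of
null controls on $|\lambda|<R$. Then there is a tree control with
$\sum_{|b|=j}v(b)=v_j$ for all $j$. Its radius is at least $R$.
\end{property}

\begin{proof}
Let $\sum\lambda^jx_j$ be the solution. Then $x_j(T)=0$, $x_0(0)=x^0$,
$x_j(0)=0$ for $j\ge1$, and
\begin{equation}\label{order}
x_j'=Ax_j+Bv_j+\sum_{p=2}^k\ \sum_{j_1+\dots+j_p=j-1}F_p(x_{j_1},\dots,x_{j_p}).
\end{equation}
Suppose that the $v(b)$ have been chosen for $|b|<j$, with
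$\sum_{|b|=i}x(b)=x_i$ for $i<j$. There are finitely many trees of order $j$;
single out one of them, $c$. For each of the others let $v(b)$ be the control
of least norm with $x(b)(T)=0$, which exists by \eqref{K}. Define $v(c)$ by
$\sum_{|b|=j}v(b)=v_j$. Summing \eqref{trees} shows that $\sum_{|b|=j}x(b)$
solves \eqref{order} with the same initial value as $x_j$, so it equals $x_j$.
Hence $x(c)(T)=0$ too.
\end{proof}

\begin{theorem}\label{th.radius}
Assume \eqref{K} and \eqref{S}. Let $x^0\in\R^n$, $0<T_0<T$ and $R,\eta>0$.
Let $u:[-R,R]\to L^2((0,T_0),\R^m)$ be a continuous family of null controls in
time $T_0$, extended by $0$ to $(0,T)$. Then there is a real holomorphic
family $v$ of null controls in time $T$ on
\[\Omega_R=(\C\setminus\R)\cup(-R,R)\]
such that $\NO{v(\lambda)-u(\lambda)}_{L^2}\le\eta$ for $-R<\lambda<R$.
Consequently $\rho(T_0)\le\cR(T)\le\rho(T)$, and $\cR(T)=\rho(T)$ for all but
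countably many $T$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th.radius}]
\textbf{A control of small width.} Fix $T_1\in(T_0,T)$ and a small $\theta>0$.
Approximate $u$ in $L^2$, uniformly on $[-R,R]$ and to within $\theta$, by a
polynomial $\tilde u$ in $\lambda$ with coefficients in
$\mathcal C^0([0,T_0],\R^m)$. If the approximation is close enough, continuous
dependence and compactness show that the corresponding solution $\tilde x$
exists on $[0,T_0]$ and that $|\tilde x(T_0,\lambda)|<\theta$ for
$\lambda\in[-R,R]$. The same then holds on a complex neighbourhood
$U\subset\{|\lambda|<2R\}$ of $[-R,R]$, where $\tilde x$ is bounded and
holomorphic in $\lambda$.

Choose $h>0$ such that $R\cos z\in U$ for $|\operatorname{Im}z|\le2h$. Let
$\mathcal B$ be the algebra of bounded $2\pi$--periodic holomorphic functions
on $|\operatorname{Im}z|<2h$ which are real on $\R$, with the supremum norm.
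Substitute $\lambda=R\cos z$ and apply Property \ref{prop.local} in
$\mathcal B$, with $\Lambda=2R$. It steers $\tilde x(T_0)$ to $0$ on
$[T_0,T_1]$ by a control of size at most $C\theta$, with $C$ independent of
$h$. The Fourier coefficients of $g\in\mathcal B$ satisfy
$|g_j|\le e^{-2h|j|}\sup|g|$, so $\mathcal B$ embeds continuously in $\cA_h$.
We have thus found a null control of width $h$ and duration $T_1$ in the
Fourier case. For small $\theta$ it is within $\eta/2$ of $u(R\cos z)$ in
$L^2$ for every real $z$.

\textbf{Extension.} Apply Theorem \ref{th.runge} with $\eta/2$. Evaluation at
a point $z$ with $|\operatorname{Im}z|<h'$ is an algebra homomorphism
$\cA_{h'}\to\C$ of norm $1$, which depends holomorphically on $z$. We
therefore get null controls for $(\mathcal P_{R\cos z})$ which, together with
their solutions, are entire in $z$. For real $z$ they are real and within
$\eta$ of $u(R\cos z)$. The map $z\mapsto R\cos z$ sends
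$\{0<\operatorname{Re}z<\pi\}$ conformally onto $\Omega_R$, and $(0,\pi)$ onto
$(-R,R)$. Composing with its inverse gives $v$.

\textbf{The radius.} The set $\Omega_R$ contains the disc $|\lambda|<R$. By
Property \ref{prop.trees}, $\cR(T)\ge R$ for every $R<\rho(T_0)$. The bound
$\cR(T)\le\rho(T)$ was noted in the introduction. Finally $\rho$ is
nondecreasing, since null controls can be extended by $0$. It is therefore
left continuous, as a map into $[0,\infty]$, outside a countable set.
\end{proof}

For odd degree no family of controls needs to be given in advance, and the
initial state may vary as well.

\begin{theorem}\label{th.entire}
Assume \eqref{K} and \eqref{S}, with $k$ odd, and let $T>0$. There are
polynomial maps $v_j:\R^n\to L^2((0,T),\R^m)$, of degree at most $1+(k-1)j$,
such that
\[v(\lambda,x^0)=\sum_{j\ge0}\lambda^jv_j(x^0)\]
converges locally uniformly on $\C\times\C^n$ and is a real holomorphic family
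of null controls for \eqref{P} in time $T$. In particular every $x^0\in\R^n$
has a tree control of infinite radius.
\end{theorem}

\begin{example}
Take $w'=v$, $y'=w+\lambda w^k$, with $x^0=(0,-1)$ and $T=1$. Conditions
\eqref{K} and \eqref{S} hold. Let $k=3$. The controls of least norm are affine
in $t$, so they give $w=\beta(\lambda)t(1-t)$ with
$\beta/6+\lambda\beta^3/140=1$. This series has radius $70/729$, while Theorem
\ref{th.entire} gives one of infinite radius. For $k=2$ there is no real null
control when $\lambda<-1/4$, since then $w+\lambda w^2<1$. So the assumption
that $k$ is odd cannot be dropped.
\end{example}

\begin{proof}[Proof of Theorem \ref{th.entire}]
Consider the Taylor case. We have $\NO\lambda_1=\delta e$ and
$\NO{x^0}_1=n\delta e$. For small $\delta$, Property \ref{prop.local} with
$\Lambda=1$ gives a null control of width $1$ and duration $T/2$. Fix such a
$\delta$ and apply Theorem \ref{th.runge}. Evaluation at a point of the open
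polydisc of radius $\delta e^{h'}$ in $\C^{1+n}$ is an algebra homomorphism
$\cA_{h'}\to\C$ of norm $1$, which depends holomorphically on the point. As
$h'$ is arbitrary, we obtain a real holomorphic family on $\C\times\C^n$. The
bound on the degrees is the definition of $\cE_{h'}$. The last assertion
follows from Property \ref{prop.trees}.
\end{proof}

When \eqref{S} fails, the complex trajectories may be forced to omit values,
and this can bound the radius.

\begin{theorem}\label{th.landau}
Let $c>0$ and $\ell=\Gamma(1/4)^4/(4\pi^2)$. The system
\[w'=v,\qquad y'=w+\lambda wy^2,\qquad z'=y+\lambda w^3,\qquad x^0=(0,0,-c),\]
satisfies \eqref{K} but not \eqref{S}. For every $T>0$ it has $\rho(T)=\infty$
and $\cR(T)=(\ell T/c)^2$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th.landau}]
The linear part is a chain of three integrators, and $V_i=\{y=0\}$ for
$i\ge1$. This proves the first assertion.

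Let $\varphi$ be the universal covering map from the unit disc onto
$\C\setminus\{\pm i\}$, normalized by $\varphi(0)=0$ and $\varphi'(0)>0$. By
uniqueness it is odd and real on $(-1,1)$, so
$\varphi(\sigma)=\sigma\psi(\sigma^2)$ with $\psi$ holomorphic in the disc and
real on $(-1,1)$. We use the classical fact that the hyperbolic metric of
curvature $-1$ on $\C\setminus\{0,1\}$ has density $1/\ell$ at $-1$; see
\cite{Hempel}. The map $\zeta\mapsto(\zeta-i)/(\zeta+i)$ sends
$\C\setminus\{\pm i\}$ onto $\C\setminus\{0,1\}$ and $0$ to $-1$, with
derivative of modulus $2$ at $0$. The density of the disc at $0$ is $2$, so
$\varphi'(0)=\psi(0)=\ell$.

\textbf{Upper bound.} Consider a tree control of radius at least $R>0$. For
$|\lambda|<R$, the function $Y=1+\lambda y^2$ satisfies $Y'=2\lambda wyY$ and
$Y(0)=1$, so it never vanishes. For each $t$, the map
$\sigma\mapsto\sigma y(t,\sigma^2)$ therefore sends the disc
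$|\sigma|<\sqrt R$ into $\C\setminus\{\pm i\}$ and fixes $0$. Lifting it
through $\varphi$ and applying the Schwarz lemma gives
$|y(t,0)|\le\ell/\sqrt R$. At $\lambda=0$ the condition $z(T)=0$ reads
$\int_0^Ty(t,0)\,dt=c$. Hence $R\le(\ell T/c)^2$.

\textbf{Lower bound.} Let $0<R<(\ell T/c)^2$. Choose $T_1<T_2<T$ and a smooth
real function $s$, compactly supported in $(0,T_1)$, with $R\max s^2<1$ and
$\ell\int s=c$. Let $\cA$ be the algebra of functions continuous on
$|\lambda|\le R$, holomorphic inside and real on $[-R,R]$, with the supremum
norm. On $[0,T_1]$ put
\[y=s\,\psi(\lambda s^2),\qquad w=\frac{y'}{1+\lambda y^2},\qquad v=w' .\]
These are smooth functions of $t$ with values in $\cA$, because
$\lambda y^2=\varphi(s\sqrt\lambda)^2\ne-1$. Since $z(T_1)$ vanishes at
$\lambda=0$, the state at time $T_1$ is $(0,0,\lambda q)$ with $q\in\cA$. The
identity $6q=(q+1)^3+(q-1)^3-2q^3$ gives $-q=a_1^3+a_2^3+a_3^3$ with
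$a_j\in\cA$.

Divide $[T_1,T_2]$ into three intervals $[t_j,t_j+d]$, $j=1,2,3$. Choose a
smooth real $1$--periodic function $\omega$ with $\omega(0)=0$,
$\int_0^1\omega=0$ and $\int_0^1\omega^3=1/d$. On the $j$th interval take
$w=a_j\,\omega(\nu(t-t_j)/d)$ and $v=w'$, where $\nu$ is a large integer. The
primitive $W=\int_{t_j}^tw$ is $O(1/\nu)$ and vanishes at both ends. So does
$y=\tan(\sqrt\lambda\,W)/\sqrt\lambda$, which is a power series in $\lambda$
and $W$. Thus $z$ changes by $\lambda a_j^3+O(1/\nu)$ on this interval, and
the state at time $T_2$ is $O(1/\nu)$ in $\cA^3$. For large $\nu$, Property
\ref{prop.local} steers it to $0$ on $[T_2,T]$. Property \ref{prop.trees} now
gives $\cR(T)\ge R$.

\textbf{Continuous families.} Let $R$ be arbitrary, and take $s$ as above but
without the condition $R\max s^2<1$. Let $\chi:\R\to[0,1]$ be continuous,
equal to $1$ near $0$, and supported where $|\lambda|\max s^2<1$. Repeat the
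last construction in the algebra $\mathcal C^0([-R,R],\R)$, with
$\chi(\lambda)s(t)$ in place of $s(t)$. The function $q=z(T_1)/\lambda$ is
continuous, because $z(T_1)$ is analytic near $\lambda=0$ and vanishes there.
The rest is unchanged and gives a continuous family of null controls on
$[-R,R]$. Hence $\rho(T)=\infty$.
\end{proof}

\end{document}
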